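# A primal-dual algorithm converging to second order points under an error bound and a minimal qualification condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inequality constrained problems whose functions have locally Lipschitz Hessians and whose constraints admit a local error bound. We also assume bounded level sets and access to nearly feasible points. We define a deterministic primal-dual algorithm that uses only matrix decompositions and convex subproblems, on average polynomially many per iteration. Its limit points are KKT pairs. A primal limit point satisfies the second order necessary condition on the critical subspace, for some multiplier, provided that this condition is necessary there for all quadratic objectives with the same gradient. We show that this proviso cannot be weakened. Neither linear independence nor constant rank of the active gradients is required. If a Polyak–Łojasiewicz inequality holds at a limit point for all its multipliers, the primal sequence converges with Q-order at least 3/2, even when solutions are not isolated. Under quadratic growth at that point the rate is quadratic.

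**AMS subject classification.** 90C30, 90C46.

**Keywords:** nonlinear programming, second order necessary conditions, constraint qualification, negative curvature direction, semidefinite relaxation, superlinear convergence.

## 1 Introduction

Our subject is the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives. Its feasible set is $\mathcal F$ and its Lagrangian is $L(x,\lambda)=f(x)+\lambda'g(x)$. A KKT pair $(\bar x,\bar\lambda)$ solves

$$\nabla_xL(\bar x,\bar\lambda)=0,\qquad g(\bar x)\le0,\qquad \bar\lambda\ge0,\qquad \bar\lambda'g(\bar x)=0. \tag{2}$$

We then call $\bar x$ a KKT point. We write $\Lambda(\bar x)$ for its set of multipliers, $A_0(\bar x)$ for its active set, and

$$S(\bar x)=\{d:\nabla g_i(\bar x)'d=0,\ i\in A_0(\bar x)\}$$

for its critical subspace. The second order necessary condition (SONC) is

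$$d'\nabla^2_xL(\bar x,\bar\lambda)d\ge0\qquad\text{for all } d\in S(\bar x). \tag{3}$$

Building on [12, 16], Di Pillo, Liuzzi and Lucidi [11] gave an algorithm whose limit points satisfy (2) and (3). They assume $C^3$ data and linear independence of the active gradients (LICQ) throughout $\mathcal F$. Their rate is superlinear under the strong second order sufficient condition.

Later work relaxed LICQ. The methods of [1, 17] reach SONC under the Mangasarian–Fromovitz condition (MFCQ) together with constant rank of the active gradients. Sequential optimality conditions [3, 22] extend these analyses. The most recent result we know is due to Andreani, Haeser, da Rosa and Silveira [2]. It uses a condition called Strong C-CRSC, under which the form in (3) is the same for every multiplier.

At *local minimizers*, SONC is known in further cases. Under MFCQ it suffices that the multipliers form a segment [8], or that the rank of the active gradients increases locally by at most one [23]; see [2] for an extension. MFCQ alone does not suffice [5]. There is thus a gap, discussed in [9], between the conditions that make SONC necessary and those under which algorithms attain it. Example 5.4 shows that a standard second order method can fail inside this gap.

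We close the gap for constraints with a local error bound. Our hypothesis at a KKT point $\bar x$ is the following.

**Condition Q.** *Whenever a quadratic function $\varphi$ with $\nabla\varphi(\bar x)=\nabla f(\bar x)$ has a local minimum over $\mathcal F$ at $\bar x$, the problem with objective $\varphi$ satisfies SONC at $\bar x$ for some multiplier.*

This condition does not involve $\nabla^2f(\bar x)$. By its definition, it follows from every constraint qualification that makes SONC necessary. Under Assumptions 1 and 2 below, which are weaker than those of [11], we prove the following.

- The penalty parameter changes finitely often and all limit points are KKT pairs. SONC holds for some multiplier at each primal limit point satisfying Condition Q (Proposition 5.2).
- Condition Q cannot be weakened (Proposition 5.3).
- If a Polyak–Łojasiewicz inequality holds at a limit point for all its multipliers, the primal sequence converges with Q-order at least 3/2. Quadratic growth at that point gives order 2 (Proposition 6.2).

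For comparison with the last item, stabilized SQP relies on second order sufficiency or an error bound at a particular multiplier [17, 29]. Anitescu [6] assumes MFCQ and quadratic growth at an isolated solution, and solves nonconvex subproblems. Nonisolated solutions are treated in [14, 20] under residual error bounds, and in [27] for unconstrained problems.

Convergence to second order points could also be forced by dense sampling, or by globally minimizing nonconvex models as in [10]. Both can take time exponential in $n$. Here the negative curvature direction comes from semidefinite programs (SDPs), on average $O(n^4)$ per iteration. This is still far more expensive than an iteration of [11], and we make no claim of practical efficiency. We do not treat constraints without an error bound, nor the condition on the whole critical cone, which is NP-hard to check [24].

Several ingredients are borrowed. The choice among competing directions and the form of the penalty test follow [11]. The basic step is the prox-linear one (see [13]). Thresholds for active sets and ranks appear in [15, 19]. The exactness property of Section 2 is related to rank-one generated cones [7]. Our rounding procedure is a perturbation-tolerant substitute for rank reduction [25], and it linearizes a concave term as in [26]. The Newton direction adapts deflation [21] and the rank-truncated iteration of [30].

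Section 2 introduces the merit function and interprets Condition Q. Section 3 constructs two directions, and Section 4 chooses between them for a fixed penalty parameter. Section 5 contains the complete algorithm and the main result. Section 6 establishes the rate.

As for notation, a prime denotes transposition, $W^+$ a pseudoinverse, and $\lambda_m(W)$ a smallest eigenvalue. The trace inner product and its norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. The letter $C$ denotes positive constants that may change from line to line.

## 2 The merit function

Set $g_0\equiv0$ and $v(x)=\max_{0\le i\le m}g_i(x)$. Two assumptions are in force throughout.

**Assumption 1.**

*(a) For a given $\alpha>0$, all sets $\{x:v(x)\le\alpha,\ f(x)\le c\}$ are bounded.*

*(b) A bounded sequence $\{w^j\}_{j\ge0}$ is available with $v(w^j)\le2^{-j}$ for $j\ge1$.*

**Assumption 2.** *Every feasible point has a neighborhood on which $\operatorname{dist}(x,\mathcal F)\le\kappa\,v(x)$ for some $\kappa$.*

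Assumption 1 of [11] implies ours. For (a), choose $\alpha$ so that $\{v\le\alpha\}$ lies in the set $\mathcal P$ of [11]. For (b), their first alternative supplies a feasible point. Their second says that $\|\max\{g,0\}\|^2/a(x)$, with $a$ as in [11], has no infeasible stationary point in the bounded set $\mathcal P$. This function has compact level sets, so the Armijo gradient method supplies the $w^j$.

Assumption 2 holds under LICQ, MFCQ and the constant rank constraint qualification; see [4].

For $\epsilon\in(0,1]$ we use the merit function

$$P(x)=\epsilon f(x)+v(x)=\max_{0\le i\le m}\phi_i(x),\qquad \phi_i=\epsilon f+g_i .$$

Given $y$, let $p$ and $E(y)$ be the solution and the value of the convex quadratic program

$$\min_p\ \max_i\{\phi_i(y)+\nabla\phi_i(y)'p\}+\tfrac M2\|p\|^2. \tag{4}$$

While $\|p\|>1$ or $P(y+p)>E(y)$, we double $M$ and solve again. The parameter $M$ starts at 1 and is never decreased. We then put

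$$T(y)=y+p,\qquad \delta(y)=P(y)-E(y).$$

Optimality in (4) gives weights $\theta_i\ge0$ that sum to one, are supported on the indices attaining the maximum, and satisfy $Mp=-\sum_i\theta_i\nabla\phi_i(y)$. With $\lambda(y)=(\theta_1,\dots,\theta_m)'/\epsilon$, substitution gives

$$\epsilon\nabla_xL(y,\lambda(y))=-Mp,\qquad \delta(y)=\sum_{i=0}^m\theta_i\,(v(y)-g_i(y))+\tfrac M2\|p\|^2. \tag{5}$$

**Proposition 2.1.** *Suppose that $T$ is evaluated only in a ball $D$. Then $M$ is doubled finitely often. Moreover, for $y,z\in D$ and with $C$ independent of $\epsilon$,*

$$P(T(y))\le E(y),\qquad E(y)+\tfrac12\|T(y)-z\|^2\le P(z)+C\|z-y\|^2. \tag{6}$$

*Proof.* No doubling occurs once $M$ bounds all $\|\nabla\phi_i\|$ and $\|\nabla^2\phi_i\|$ within unit distance of $D$. Such a bound is uniform in $\epsilon\le1$. The first inequality holds by construction. The objective of (4) is strongly convex with modulus $M\ge1$, and its value at $z-y$ is at most $P(z)+C\|z-y\|^2$. This gives the second. ◁

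We turn to second order properties. Let $\bar x$ be a KKT point with $\ell=\dim S(\bar x)\ge1$, and let the columns of $\bar Z$ be an orthonormal basis of $S(\bar x)$. Let $\mathcal X$ be the set of positive semidefinite $\ell\times\ell$ matrices of trace one. Define

$$B(\lambda)=\bar Z'\nabla_x^2L(\bar x,\lambda)\bar Z,\qquad \bar\sigma(X)=\sup_{\lambda\in\Lambda(\bar x)}\langle B(\lambda),X\rangle,\qquad \mu(\bar x)=\sup_{\lambda\in\Lambda(\bar x)}\lambda_m(B(\lambda)).$$

Let $\Lambda_0$ be the convex hull of the vertices of the pointed polyhedron $\Lambda(\bar x)$.

**Proposition 2.2.** *For $X\in\mathcal X$, both suprema are attained in $\Lambda_0$, and $\mu(\bar x)=\min_{\mathcal X}\bar\sigma$. In particular, SONC holds for some multiplier if and only if $\mu(\bar x)\ge0$.*

*Proof.* Every multiplier is a sum $\lambda+\xi$, where $\lambda\in\Lambda_0$, and $\xi\ge0$ is supported on $A_0(\bar x)$ with $\nabla g(\bar x)\xi=0$. Let $d\in S(\bar x)$. Since $v(\bar x+td)=O(t^2)$, Assumption 2 gives feasible points $y=\bar x+td+O(t^2)$. Hence

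$$0\ge\xi'g(y)=\tfrac{t^2}2\sum_i\xi_i\,d'\nabla^2g_i(\bar x)d+O(t^3).$$

Thus $B(\lambda+\xi)\preceq B(\lambda)$, which proves attainment in $\Lambda_0$. The equality is the minimax theorem on $\Lambda_0\times\mathcal X$. ◁

Call a function $\sigma$ on $\mathcal X$ **$\omega$-exact** if, for every symmetric $G$,

$$\min_{\|u\|=1}\{\sigma(uu')+u'Gu\}\le\min_{X\in\mathcal X}\{\sigma(X)+\langle G,X\rangle\}+\omega. \tag{7}$$

**Proposition 2.3.** *If Condition Q holds at $\bar x$, then $\bar\sigma$ is $0$-exact.*

*Proof.* Fix $G$ and a number $\nu$ smaller than the left side of (7) for $\bar\sigma$. Put $W=\bar Z(G-\nu I)\bar Z'$, $N=I-\bar Z\bar Z'$ and

$$q(h)=\max_{\lambda\in\Lambda_0}h'\big(\nabla_x^2L(\bar x,\lambda)+W\big)h .$$

This function is continuous, homogeneous of degree two, and positive on $S(\bar x)\setminus\{0\}$. On the compact set of unit vectors with $q(h)\le0$, the quantity $h'Nh$ is therefore bounded away from zero. So there are $b,c>0$ with $q(h)+b\,h'Nh\ge c\|h\|^2$ for all $h$.

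With $h=x-\bar x$, define

$$\varphi(x)=\nabla f(\bar x)'h+\tfrac12h'\big(\nabla^2f(\bar x)+W+bN\big)h .$$

For feasible $x$ near $\bar x$,

$$\varphi(x)\ge\max_{\lambda\in\Lambda_0}\{\varphi(x)+\lambda'g(x)\}\ge\tfrac c2\|h\|^2-C\|h\|^3 .$$

So $\bar x$ is a local minimizer of $\varphi$ on $\mathcal F$, with multiplier set $\Lambda(\bar x)$. Condition Q gives $\lambda\in\Lambda(\bar x)$ with $B(\lambda)+G-\nu I\succeq0$. Hence $\bar\sigma(X)+\langle G,X\rangle\ge\nu$ on $\mathcal X$. Letting $\nu$ increase to the left side of (7) finishes the proof. ◁

## 3 Computation of the search directions

We use two classical facts. Hoffman's lemma [18] states that, for a fixed matrix $W$, the distance from $z$ to a nonempty set $\{y:Wy\le b\}$ is at most $C\|\max\{Wz-b,0\}\|$, with $C$ independent of $b$ and $z$. Wedin's bound [28] states that $\|V^+-W^+\|\le2\|V^+\|\|W^+\|\|V-W\|$ for matrices of equal rank.

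Let $[W]_\tau$ be obtained from $W$ by replacing with zero the singular values not exceeding $\tau$. Suppose that $\|W-\bar W\|\le\tau$ and that all positive singular values of $\bar W$ are at least $4\tau$. Singular values are 1-Lipschitz, so $[W]_\tau$ has the rank of $\bar W$. With $C$ depending only on $\bar W$, it follows that

$$\|[W]_\tau-\bar W\|\le2\|W-\bar W\|,\qquad \|[W]_\tau^+-\bar W^+\|\le C\|W-\bar W\|. \tag{8}$$

Given $x$ and a threshold $\tau$, let $A=\{i\ge1:g_i(x)\ge-\tau\}$. Let $J$ have rows $\nabla f(x)'$ and $\nabla g_i(x)'$, $i\in A$, and set

$$\Pi_L=I-[J]_\tau[J]_\tau^+,\qquad \Pi_R=I-[J]_\tau^+[J]_\tau .$$

A bar marks the same objects at a KKT point $\bar x$ with $\tau=0$. By (2), $\bar\Pi_R$ projects onto $S(\bar x)$.

**Proposition 3.1.** *For each KKT point $\bar x$ there is $\bar c>0$ with the following property. If*

$$0<\tau\le\bar c,\qquad e:=\|x-\bar x\|\le\bar c\,\tau, \tag{9}$$

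*then $A=A_0(\bar x)$, $\ \|\Pi_L-\bar\Pi_L\|+\|\Pi_R-\bar\Pi_R\|\le Ce$, and $\|\Pi_L\bar J\Pi_R\|\le Ce^2$.*

*Proof.* For small $\bar c$, active constraints satisfy $|g_i(x)|\le Ce\le\tau$ and inactive ones stay below $-\tau$. Also $\|J-\bar J\|\le Ce\le\tau$, so (8) gives the estimate on the projectors. Finally, $\Pi_L\bar J=\Pi_L(\bar J-[J]_\tau)$ and $\bar J\Pi_R=(\bar J-[J]_\tau)\Pi_R$ are $O(e)$, and $\Pi_L\bar J\Pi_R=(\Pi_L\bar J)\bar J^+(\bar J\Pi_R)$. ◁

### The negative curvature direction

We need one direction whose curvature is negative for all multipliers at once. Minimizing $\bar\sigma$ over $\mathcal X$ is a convex problem, and under Condition Q it has a solution of rank one. A solver may return a different solution, however, and we only know an approximation of $\bar\sigma$. The next procedure deals with both difficulties.

> **Procedure ROUND$(\sigma,\rho)$**
>
> **Data.** A continuous convex $\sigma$ on $\mathcal X$, a number $\rho\in(0,1]$, and an orthonormal basis $\{E_a\}$ of the symmetric $\ell\times\ell$ matrices. Put $\gamma=\rho^3/(4\ell^2)$ and $\Phi(X)=\sigma(X)-\rho\|X\|_F^2$. All minimizations are over $\mathcal X$, to accuracy $\gamma$ in value.
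>
> **Step 1.** Let $X$ minimize $\sigma$.
>
> **Step 2.** For each $Y=X\pm(\rho/\ell)E_a$, let $X_Y$ minimize $\sigma(\cdot)-2\rho\langle Y,\cdot\rangle$. If some $X_Y$ satisfies $\Phi(X_Y)\le\Phi(X)-2\gamma$, replace $X$ by it and repeat Step 2.
>
> **Step 3.** Return a unit eigenvector $u$ for the largest eigenvalue of $X$.

**Proposition 3.2.** *ROUND solves $O(\ell^4/\rho^2)$ convex problems. If $\sigma$ is $\gamma$-exact, its final $X$ and $u$ satisfy*

$$\sigma(X)\le\min_{\mathcal X}\sigma+2\rho,\qquad \|X-uu'\|_F\le\rho .$$

*Proof.* Initially $\Phi(X)\le\min\sigma+\gamma$, and $\Phi\ge\min\sigma-\rho$ on $\mathcal X$. So there are at most $(\rho+\gamma)/(2\gamma)$ replacements, and each pass of Step 2 solves $\ell(\ell+1)$ problems. Also $\sigma(X)\le\Phi(X)+\rho\le\min\sigma+2\rho$ throughout.

The matrix $uu'$ is a nearest rank one element of $\mathcal X$ to $X$. Suppose that $\|X-uu'\|_F>\rho$. By (7) with $G=-2\rho X$, some rank one $U\in\mathcal X$ satisfies

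$$\sigma(U)-2\rho\langle X,U\rangle+\rho\|X\|_F^2\le\Phi(X)+\gamma .$$

Put $c=\rho/\ell$. Since $\|U-X\|_F>\rho$ and the basis has at most $\ell^2$ elements, some $H=\pm E_a$ satisfies $\langle H,U-X\rangle\ge c$. For $Y=X+cH$, the inequality $\|X_Y-Y\|_F^2\ge0$ and the definition of $X_Y$ give

$$\begin{aligned}
\Phi(X_Y)&\le\sigma(X_Y)-2\rho\langle Y,X_Y\rangle+\rho\|Y\|_F^2\\
&\le\sigma(U)-2\rho\langle Y,U\rangle+\rho\|Y\|_F^2+\gamma\\
&\le\Phi(X)+2\gamma-2\rho c\,\langle H,U-X\rangle+\rho c^2\\
&\le\Phi(X)+2\gamma-\rho c^2=\Phi(X)-2\gamma .
\end{aligned}$$

Then Step 2 would have replaced $X$, a contradiction. ◁

Given $x$ and $t\in(0,1]$, take $\tau=t$. Let the columns of $Z$ be an orthonormal basis of the range of $\Pi_R$, and define

$$\Lambda(x,t)=\{\lambda\ge0:\ \lambda_i=0\ (i\notin A),\ \|\lambda\|_1\le1/t,\ \|\nabla_xL(x,\lambda)\|_\infty\le t\},$$

$$\sigma(X)=\max_{\lambda\in\Lambda(x,t)}\langle Z'\nabla^2_xL(x,\lambda)Z,X\rangle .$$

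If $\Pi_R=0$ or $\Lambda(x,t)=\emptyset$, put $d_S(x,t)=0$. Otherwise put

$$d_S(x,t)=Zu,\qquad u=\mathrm{ROUND}(\sigma,t^{1/4}),$$

where $\ell$ is now the number of columns of $Z$. By linear programming duality, each minimization in ROUND is an SDP with one matrix variable of order at most $n$ and $O(n+m)$ scalar variables. Computing $d_S(x,t)$ takes $O(n^4t^{-1/2})$ of them.

**Proposition 3.3.** *Let $\bar x$ be a KKT point satisfying Condition Q, with $S(\bar x)\ne\{0\}$, in the interior of the ball $D$ of Proposition 2.1. For all small $t>0$ and all $x$ with $\|x-\bar x\|\le t^2$,*

$$P\big(T(x+t\,d_S(x,t))\big)\le P(\bar x)+\tfrac\epsilon2\,\mu(\bar x)\,t^2+Ct^{9/4}. \tag{10}$$

*Proof.* Proposition 3.1 applies. The columns of $\bar Z=\bar\Pi_RZ(Z'\bar\Pi_RZ)^{-1/2}$ form an orthonormal basis of $S(\bar x)$, and $\|Z-\bar Z\|\le Ct^2$. We use this basis to define $B$ and $\bar\sigma$. No constant below depends on the choice of basis.

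We first show that

$$|\sigma-\bar\sigma|\le Ct\quad\text{on }\mathcal X. \tag{11}$$

For small $t$ we have $\Lambda_0\subseteq\Lambda(x,t)$, so Proposition 2.2 gives $\sigma\ge\bar\sigma-Ct^2$. Conversely, let $\lambda\in\Lambda(x,t)$. Since $\|\lambda\|_1\le1/t$ and $\|x-\bar x\|\le t^2$,

$$\|\nabla_xL(\bar x,\lambda)\|\le Ct,\qquad \|Z'\nabla_x^2L(x,\lambda)Z-B(\lambda)\|\le Ct .$$

By Hoffman's lemma, $\lambda$ lies within $Ct$ of $\Lambda(\bar x)$. As $B$ is affine, $\sigma\le\bar\sigma+Ct$. This proves (11).

By (11) and Proposition 2.3, $\sigma$ is $Ct$-exact. For small $t$ we have $Ct\le t^{3/4}/(4\ell^2)=\gamma$, so Proposition 3.2 applies. The function $\bar\sigma$ is Lipschitz on $\mathcal X$ with minimum $\mu(\bar x)$, by Proposition 2.2. Therefore

$$\bar\sigma(uu')\le\mu(\bar x)+Ct^{1/4}. \tag{12}$$

Put $d=\bar Zu$. With all derivatives taken at $\bar x$, consider the linear program

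$$\min_w\ \nabla f'w+\tfrac12d'\nabla^2f\,d\quad\text{subject to}\quad \nabla g_i'w+\tfrac12d'\nabla^2g_i\,d\le0,\quad i\in A_0(\bar x).$$

Its dual has feasible set $\Lambda(\bar x)$ and finite value $\frac12\bar\sigma(uu')$. So the program attains this value, and by Hoffman's lemma it has a solution with $\|w\|\le C$. The point $z=\bar x+td+t^2w$ satisfies

$$v(z)\le Ct^3,\qquad f(z)\le f(\bar x)+\tfrac12\bar\sigma(uu')t^2+Ct^3,\qquad \|z-x-t\,d_S(x,t)\|\le Ct^2 .$$

Now (6) and (12) give (10). ◁

### The Newton direction

Let $\dot J[s]$ have rows $(\nabla^2f(x)s)'$ and $(\nabla^2g_i(x)s)'$, $i\in A$. Consider the affine map

$$R(s)=\Big(g_A(x)+\nabla g_A(x)'s,\ \ \Pi_L\big(J+\dot J[s]\big)\Pi_R\Big)=R(0)+\mathcal As,$$

with the Euclidean and Frobenius norms on its two components. It linearizes the requirements that the constraints in $A$ be active and that the small singular values of $J$ vanish. Define

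$$d_N(x,\tau)=-[\mathcal A]_\tau^+R(0).$$

At a KKT point $\bar x$, let $K=\ker\bar{\mathcal A}$ and let $\Pi_K$ be the orthogonal projector onto $K$.

**Proposition 3.4.** *Let $\bar x$ be a KKT point.*

*(a) Under (9), with $\bar c$ reduced if necessary, $d_N(x,\tau)=-(I-\Pi_K)(x-\bar x)+O(e^2)$.*

*(b) For each small $s\in K$ there is a point $z$ with $\|z-\bar x-s\|\le C\|s\|^2$ and $|f(z)-f(\bar x)|+v(z)\le C\|s\|^3$.*

*Proof.* (a) Let $h=x-\bar x$. Taylor's formula gives $g_A(x)-\nabla g_A(x)'h=O(e^2)$ and $J-\dot J[h]=\bar J+O(e^2)$. By Proposition 3.1, $R(-h)=O(e^2)$ and $\|\mathcal A-\bar{\mathcal A}\|\le Ce$. In particular $R(0)=\mathcal Ah+O(e^2)$. By (8), $[\mathcal A]_\tau^+$ is bounded and

$$[\mathcal A]_\tau^+\mathcal A=[\mathcal A]_\tau^+[\mathcal A]_\tau=I-\Pi_K+O(e).$$

The claim follows.

(b) A vector $s\in K$ belongs to $S(\bar x)$, so $\bar Js=0$ and $\bar\Pi_Rs=s$. Let $b$ have components $s'\nabla^2f(\bar x)s$ and $s'\nabla^2g_i(\bar x)s$, $i\in A_0(\bar x)$. Applying the second component of $\bar{\mathcal A}s=0$ to $s$ gives $\bar\Pi_Lb=0$, so $b$ lies in the range of $\bar J$. Take $z=\bar x+s-\frac12\bar J^+b$. In the expansions of $f$ and of the active constraints, the terms of first and second order in $s$ vanish. The other constraints remain negative. ◁

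## 4 The adaptive selection rule ASR

For $k\ge0$, let $1/t_k$ be the largest power of two dividing $k+1$. The value $2^{-j}$ then occurs once in every $2^{j+1}$ consecutive iterations, so the scale required in Proposition 3.3 need not be known. Moreover,

$$\frac1N\sum_{k<N}t_k^{-1/2}\le\sum_{j\ge0}2^{-j/2}<4 .$$

The average number of SDPs per iteration is therefore $O(n^4)$.

> **Procedure ASR at iteration $k$**
>
> **Data.** $x^k$, $T(x^k)$ and $\delta_k=\delta(x^k)$.
>
> **Step 1 (curvature step).** Compute $z=T(x^k+t_k\,d_S(x^k,t_k))$. If $P(z)\le P(x^k)-\delta_k-\sqrt{\delta_k}-t_k^3$, return $z$.
>
> **Step 2 (Newton step).** Put $\beta=2/5$ if iteration $k-1$ returned a Newton step, and $\beta=4/9$ otherwise. Compute $s^k=d_N(x^k,\delta_k^{1/3})$. If $\|s^k\|\le\min\{1,\delta_k^\beta\}$, compute $z=T(x^k+s^k)$, and return it if $P(z)\le P(x^k)-\delta_k/2$.
>
> **Step 3 (gradient step).** Return $T(x^k)$.

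In this section $\epsilon$ is fixed, $\{x^k\}$ is bounded, and $x^{k+1}$ is the output of ASR for all large $k$. We write $x^{k+1}=T(y^k)$. The values $P(x^k)$ decrease to a limit $P^*$, and we put $\Delta_k=P(x^k)-P^*$.

**Proposition 4.1.** *For all large $k$,*

$$\delta_k\le2(\Delta_k-\Delta_{k+1}),\qquad \|x^{k+1}-x^k\|^2\le2(\Delta_k-\Delta_{k+1})+C\|y^k-x^k\|^2. \tag{13}$$

*Consequently $\delta_k\to0$ and $x^{k+1}-x^k\to0$.*

*Proof.* The first inequality follows from the acceptance tests and $P(T(x^k))\le P(x^k)-\delta_k$. The second is (6) with $z=x^k$. The distance $\|y^k-x^k\|$ is zero at gradient steps and at most $\delta_k^\beta$ at Newton steps. At curvature steps it is at most $t_k\le(\Delta_k-\Delta_{k+1})^{1/3}$. So it tends to zero. ◁

**Proposition 4.2.** *If a limit point $\bar x$ of $\{x^k\}$ is a KKT point satisfying Condition Q, then SONC holds at $\bar x$ for some multiplier.*

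*Proof.* Suppose not. Then $S(\bar x)\neq\{0\}$, and $\mu(\bar x)<0$ by Proposition 2.2. Note that $P(\bar x)=P^*$. Fix $t=2^{-j}$ so small that (10) applies and its right side is at most $P^*-2t^3$.

Since the steps tend to zero, there are arbitrarily late runs of $2^{j+1}$ consecutive iterates within distance $t^2$ of $\bar x$. Hence some large $k$ satisfies

$$t_k=t,\qquad\|x^k-\bar x\|\le t^2,\qquad\delta_k+\sqrt{\delta_k}\le t^3 .$$

As $P(x^k)\ge P^*$, Step 1 accepts its trial point. Then $P(x^{k+1})<P^*$, which is impossible. ◁

## 5 The overall algorithm SOPA

It remains to adjust $\epsilon$. We reduce it when the constraint violation exceeds $\alpha$ or is large compared with the predicted decrease.

> **Algorithm SOPA (Second Order Penalty Algorithm)**
>
> **Data.** $\alpha$ and $\{w^j\}$ as in Assumption 1.
>
> **Step 0.** Set $k=j=0$, $\epsilon=1$, $M=1$ and $x^0=w^0$.
>
> **Step 1.** Compute $T(x^k)$, $\delta_k=\delta(x^k)$ and $\lambda^k=\lambda(x^k)$.
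>
> **Step 2.** If $v(x^k)\le\min\{\alpha,2\delta_k\}$, obtain $x^{k+1}$ from ASR. Otherwise increase $j$ by one, set $\epsilon=2^{-j}$, and let $x^{k+1}$ be whichever of $x^k$ and $w^j$ has the smaller value of the new $P$.
>
> **Step 3.** Increase $k$ by one and go to Step 1.

**Proposition 5.1.** *The sequence $\{x^k\}$ is bounded, and $\epsilon$ is reduced finitely often.*

*Proof.* Let $c_0=\sup_j\{f(w^j)+2^jv(w^j)\}$, which is finite. The restart rule and the monotonicity of ASR give, at every iteration,

$$f(x^k)+v(x^k)/\epsilon\le c_0. \tag{14}$$

So ASR is called only in the bounded set $\{v\le\alpha,\ f\le c_0\}$, and it moves the point by at most 2. The $w^j$ are bounded too. Hence all iterates and all arguments of $T$ lie in a fixed ball. We apply Proposition 2.1 on a larger concentric ball.

Suppose that there are infinitely many reductions. Then $\epsilon\to0$, and (14) gives $v(x^k)\to0$. Take a convergent subsequence of the iterates at which a reduction occurs. Its limit is feasible, so Assumption 2 gives feasible points $z^k$ with $\|z^k-x^k\|\le\kappa v(x^k)$. By (6),

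$$E(x^k)\le\epsilon f(z^k)+C\|z^k-x^k\|^2\le\epsilon f(x^k)+C\epsilon\,v(x^k)+Cv(x^k)^2 .$$

Thus $\delta_k\ge v(x^k)\,(1-C\epsilon-Cv(x^k))\ge v(x^k)/2$ for large $k$ in the subsequence. The test in Step 2 is then passed, a contradiction. ◁

We measure the violation of (2), for $\lambda\ge0$, by

$$r(x,\lambda)=\|\nabla_xL(x,\lambda)\|^2+v(x)+\sum_{i=1}^m\lambda_i|g_i(x)| .$$

Our main result is the following.

**Proposition 5.2.** *Under Assumptions 1 and 2, SOPA changes $\epsilon$ finitely often and generates a bounded sequence $\{(x^k,\lambda^k)\}$. Every limit point $(\bar x,\bar\lambda)$ is a KKT pair. If Condition Q holds at $\bar x$, then some multiplier in $\Lambda(\bar x)$ satisfies SONC.*

*Proof.* By Proposition 5.1, eventually $\epsilon$ is fixed, $v(x^k)\le2\delta_k$, and Section 4 applies. We have $\lambda^k\ge0$ and $\|\lambda^k\|_1\le1/\epsilon$. From (5) and $|g_i|\le(v-g_i)+v$ we get

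$$r(x^k,\lambda^k)\le C\delta_k. \tag{15}$$

Since $\delta_k\to0$, limit points are KKT pairs. The last assertion is Proposition 4.2. ◁

The multiplier satisfying SONC may differ from $\bar\lambda$. It can be taken equal to $\bar\lambda$ whenever $B(\lambda)$ is constant on $\Lambda(\bar x)$. In particular, under LICQ we recover the conclusion of [11, Proposition 5.2].

The next result shows that no weaker hypothesis on the constraints and on $\nabla f(\bar x)$ can replace Condition Q.

**Proposition 5.3.** *Suppose that Condition Q fails at a KKT point $\bar x$. Then there is a coercive polynomial $\tilde f$ with $\nabla\tilde f(\bar x)=\nabla f(\bar x)$ such that $\bar x$ is its unique global minimizer on $\mathcal F$ and violates SONC for every multiplier. Applied to $\tilde f$ with $w^j\equiv\bar x$, SOPA converges to $\bar x$.*

*Proof.* Let $\varphi$ be a quadratic function for which Condition Q fails, and put $\tilde f=\varphi+b\|x-\bar x\|^4$. The first two derivatives at $\bar x$ are unchanged. On a ball where $\bar x$ minimizes $\varphi$ over $\mathcal F$, it minimizes $\tilde f$ strictly. Outside that ball, the quartic term exceeds $|\varphi(x)-\varphi(\bar x)|$ if $b$ is large. Finally, by (14) and Proposition 5.2, every limit point of the bounded sequence $\{x^k\}$ is feasible with value at most $\tilde f(\bar x)$. So it equals $\bar x$. ◁

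The same obstruction applies to any method whose limit points are feasible and no worse than a feasible starting point. On the other hand, Condition Q is not enough for standard second order methods.

**Example 5.4.** Minimize $x_3$ subject to

$$x_1x_2-x_2^2-x_3\le0,\qquad -x_1x_2-x_2^2-x_3\le0,\qquad -1\le x_i\le1\quad(i=1,2,3).$$

MFCQ holds at every feasible point, and Assumptions 1 and 2 are satisfied. At the origin the multipliers form the segment $\lambda_1+\lambda_2=1$, $\lambda\geq 0$, so Condition Q holds by [8]. The direction $(0,1,0)'\in S(0)$ has curvature $-2$ for every multiplier. By Proposition 5.2, the origin is never a limit point of SOPA.

Now consider the quadratic penalty function $x_3+\frac c2\|\max\{g,0\}\|^2$ with $c>4$. At $(2/\sqrt c,\ 0,\ -1/(2c))$ its gradient vanishes and its Hessian is $\operatorname{diag}(0,6,2c)\succeq0$. These exact second order stationary points tend to the origin as $c\to\infty$. The origin also satisfies the sequential conditions of [3, 22], along the points $(1/k,0,0)$ with $\lambda_1=\lambda_2=1/2$.

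## 6 Superlinear convergence rate

We say that a KKT point $\bar x$ satisfies the **PL condition** if every KKT pair $(\bar x,\bar\lambda)$ has a neighborhood on which

$$f(x)-f(\bar x)\le C\,r(x,\lambda)\qquad\text{whenever }\lambda\ge0. \tag{16}$$

Without constraints this is the Polyak–Łojasiewicz inequality. It allows nonisolated solutions, nonunique multipliers and failure of strict complementarity.

*Quadratic growth* at $\bar x$ means that $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ for feasible $x$ near $\bar x$, with $c>0$. It follows from the strong second order sufficient condition used in [11]. We read that condition in its usual form, with orthogonality imposed only for constraints having positive multipliers.

**Proposition 6.1.** *A KKT point $\bar x$ satisfies the PL condition in each of the following cases.*

*(a) Quadratic growth holds at $\bar x$. In this case also $K=\{0\}$.*

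*(b) Near each KKT pair $(\bar x,\bar\lambda)$, the distance from $(x,\lambda)$ to the set of KKT pairs is $O(\|\nabla_xL(x,\lambda)\|+\|\min\{\lambda,-g(x)\}\|)$, and nearby KKT pairs have objective value at most $f(\bar x)$.*

*Proof.* It suffices to find, for $(x,\lambda)$ near $(\bar x,\bar\lambda)$ with $\lambda\ge0$, a feasible $y$ such that $f(y)\le f(\bar x)$ and $\|x-y\|^2\le Cr$, where $r=r(x,\lambda)$. Indeed, then

$$f(x)\le L(x,\lambda)+r\le L(y,\lambda)+\sqrt r\,\|x-y\|+C\|x-y\|^2+r\le f(\bar x)+Cr .$$

In case (b), take $y$ from a nearest KKT pair and use $\min\{\lambda_i,-g_i\}^2\le\lambda_i|g_i|+v^2$.

In case (a), apply quadratic growth at a nearest feasible point to $x$ and use Assumption 2. This gives, near $\bar x$,

$$\|x-\bar x\|^2\le C\max\{f(x)-f(\bar x),\,v(x)\}. \tag{17}$$

Together with Proposition 3.4(b), it forces $K=\{0\}$.

We claim that $y=\bar x$ works; a related estimate appears in [5]. Otherwise there is a sequence $(x,\lambda)\to(\bar x,\bar\lambda)$ with $r=o(e^2)$, where $h=x-\bar x$ and $e=\|h\|>0$. Then $v(x)$ and $\lambda'g(x)$ are $o(e^2)$. So is $\bar\lambda'g(x)$, because eventually $\lambda\ge\bar\lambda/2$. Put $q=\frac12h'\nabla_x^2L(\bar x,\bar\lambda)h$. Expanding $L(\cdot,\bar\lambda)$ at $\bar x$ and $L(\cdot,\lambda)$ at $x$ gives

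$$f(x)-f(\bar x)=q+o(e^2),\qquad f(\bar x)\ge L(\bar x,\lambda)=f(x)+q+o(e^2).$$

Hence $f(x)-f(\bar x)\le o(e^2)$, which contradicts (17). ◁

**Proposition 6.2.** *Under Assumptions 1 and 2, suppose that a limit point $\bar x$ of the primal sequence of SOPA satisfies the PL condition. Then $x^k\to\bar x$ and, for large $k$,*

$$\|x^{k+1}-\bar x\|\le C\|x^k-\bar x\|^{3/2},\qquad \operatorname{dist}(\lambda^k,\Lambda(\bar x))\le C\|x^k-\bar x\| .$$

*Under quadratic growth at $\bar x$, the exponent $3/2$ can be replaced by $2$.*

*Proof.* Throughout, $k$ is large. Write $h^k=x^k-\bar x$ and $e_k=\|h^k\|$. If some $\Delta_k=0$, the acceptance tests and (13) show that the primal sequence is constant from then on, and only part (v) is needed. So assume $\Delta_k>0$ for all $k$.

*(i) Convergence.* We have $\Delta_k=\epsilon(f(x^k)-f(\bar x))+v(x^k)$. The multipliers are bounded and all limit pairs are KKT pairs. So (15) and (16) give a ball around $\bar x$ in which

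$$\Delta_k\le C\delta_k \tag{18}$$

for all large $k$. For such iterates, (13) gives $\Delta_{k+1}\le q\Delta_k$ with a fixed $q<1$. A curvature step is impossible, since it would require $\sqrt{\delta_k}\le\Delta_k\le C\delta_k$ while $0<\delta_k\to0$. Therefore (13) also gives $\|x^{k+1}-x^k\|\le C\Delta_k^{2/5}$.

Start from an iterate so close to $\bar x$, and with $\Delta_k$ so small, that the resulting geometric series fits in the ball. By induction all later iterates remain there. The sequence is Cauchy, so it converges to $\bar x$, and

$$e_k\le C\Delta_k^{2/5},\qquad \Delta_k/C\le\delta_k\le2\Delta_k. \tag{19}$$

*(ii) The Newton trial point.* By (19), condition (9) holds with $\tau=\delta_k^{1/3}$. Proposition 3.4 gives

$$s^k=-(I-\Pi_K)h^k+O(e_k^2) \tag{20}$$

and a point $z^k=\bar x+\Pi_Kh^k+O(e_k^2)$ with $P(z^k)\le P^*+Ce_k^3$. Since $\|z^k-x^k-s^k\|\le Ce_k^2$, inequality (6) yields

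$$P(T(x^k+s^k))-P^*+\tfrac12\|T(x^k+s^k)-z^k\|^2\le Ce_k^3\le C\Delta_k^{6/5}. \tag{21}$$

*(iii) Eventually all steps are Newton steps.* Suppose that iteration $k$ returns a gradient step. Then $\delta_k\le\Delta_k$, so $P(x^k)-\delta_k/2\ge P^*+\Delta_k/2$. By (21), the Newton trial point would have passed the decrease test. It was therefore rejected because $\|s^k\|>\delta_k^\beta$.

By (5), a run of gradient steps starting at $k$ has total length at most $C\sqrt{\Delta_k}$. If the run were infinite, (20) would give $\|s^k\|\le Ce_k\le C\sqrt{\Delta_k}<\delta_k^{4/9}\le\delta_k^\beta$, a contradiction. So there is a first Newton iteration $l>k$. It follows a gradient step, hence $\|s^l\|\le\delta_l^{4/9}$. Applying (20) at $k$ and at $l$, we get

$$\|s^k\|\le\|s^l\|+\|x^l-x^k\|+C(e_k^2+e_l^2)\le C\Delta_k^{4/9}<\delta_k^{2/5}.$$

So $\beta\ne2/5$ at iteration $k$, which means that iteration $k-1$ was not a Newton step. We have shown that Newton steps occur infinitely often and that a late Newton step is always followed by another.

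*(iv) The primal rate.* Now (21) gives $\Delta_{k+1}\le Ce_k^3$ and $h^{k+1}=\Pi_Kh^k+O(e_k^{3/2})$. Thus $\|(I-\Pi_K)h^{k+1}\|\le Ce_k^{3/2}$. Since $h^l\to0$, (19) and the geometric decay of $\Delta_l$ give

$$\|\Pi_Kh^{k+1}\|\le\sum_{l>k}\|\Pi_K(h^{l+1}-h^l)\|\le C\sum_{l>k}e_l^{3/2}\le C\Delta_{k+1}^{3/5}\le Ce_k^{9/5}.$$

Hence $e_{k+1}\le Ce_k^{3/2}$. Under quadratic growth $K=\{0\}$, so $x^k+s^k=\bar x+O(e_k^2)$. Then (6) with $z=\bar x$ gives $e_{k+1}\le Ce_k^2$.

*(v) The multipliers.* Let $\bar\lambda$ be a limit point of $\{\lambda^k\}$. Since $\epsilon\|\bar\lambda\|_1\le1$, the function $\epsilon L(\cdot,\bar\lambda)$ is a convex combination of the $\phi_i$. Therefore

$$E(x^k)\ge\epsilon L(x^k,\bar\lambda)-\tfrac12\|\epsilon\nabla_xL(x^k,\bar\lambda)\|^2\ge P^*-Ce_k^2 .$$

By (6) with $z=\bar x$, we obtain $\|T(x^k)-x^k\|\le Ce_k$. Then (5) gives $\|\nabla_xL(\bar x,\lambda^k)\|\le Ce_k$. Constraints inactive at $\bar x$ do not attain the maximum in (4), so their components of $\lambda^k$ vanish. Hoffman's lemma completes the proof. ◁

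## 7 Conclusions

Under Assumptions 1 and 2, an algorithm with convex subproblems attains the second order necessary condition under exactly the qualification that makes it necessary. The reason is that this qualification makes a semidefinite relaxation exact for all linear perturbations, and such a relaxation can be rounded by polynomially many convex problems even from inexact data. The same algorithm converges superlinearly under the PL condition.

We have not determined whether the number of SDPs can be reduced enough for large problems, or whether order 2 is attainable by this method under the PL condition alone.

## References

[1] Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L. Second-order negative-curvature methods for box-constrained and general constrained optimization. *Computational Optimization and Applications* **45** (2010).

[2] Andreani, R., Haeser, G., da Rosa, M., Silveira, T.P. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373 (2026).

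[3] Andreani, R., Haeser, G., Ramos, A., Silva, P.J.S. A second-order sequential optimality condition associated to the convergence of optimization algorithms. *IMA Journal of Numerical Analysis* **37** (2017).

[4] Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S. Two new weak constraint qualifications and applications. *SIAM Journal on Optimization* **22** (2012).

[5] Anitescu, M. Degenerate nonlinear programming with a quadratic growth condition. *SIAM Journal on Optimization* **10** (2000).

[6] Anitescu, M. A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming. *SIAM Journal on Optimization* **12** (2002).

[7] Argue, C.J., Kılınç-Karzan, F., Wang, A.L. Necessary and sufficient conditions for rank-one-generated cones. *Mathematics of Operations Research* **48** (2023).

[8] Baccari, A., Trad, A. On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints. *SIAM Journal on Optimization* **15** (2004).

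[9] Behling, R., Haeser, G., Ramos, A., Viana, D.S. On a conjecture in second-order optimality conditions. Extended version, arXiv:1706.07833 (2017).

[10] Cartis, C., Gould, N.I.M., Toint, Ph.L. *Evaluation Complexity of Algorithms for Nonconvex Optimization*. SIAM, Philadelphia (2022).

[11] Di Pillo, G., Liuzzi, G., Lucidi, S. A primal-dual algorithm for nonlinear programming exploiting negative curvature directions. *Numerical Algebra, Control and Optimization* **1** (2011).

[12] Di Pillo, G., Lucidi, S., Palagi, L. Convergence to second-order stationary points of a primal-dual algorithm model for nonlinear programming. *Mathematics of Operations Research* **30** (2005).

[13] Drusvyatskiy, D., Lewis, A.S. Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research* **43** (2018).

[14] Facchinei, F., Fischer, A., Herrich, M. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. *Mathematical Programming* **146** (2014).

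[15] Facchinei, F., Fischer, A., Kanzow, C. On the accurate identification of active constraints. *SIAM Journal on Optimization* **9** (1998).

[16] Facchinei, F., Lucidi, S. Convergence to second order stationary points in inequality constrained optimization. *Mathematics of Operations Research* **23** (1998).

[17] Gill, P.E., Kungurtsev, V., Robinson, D.P. A stabilized SQP method: global convergence. *IMA Journal of Numerical Analysis* **37** (2017); and A stabilized SQP method: superlinear convergence. *Mathematical Programming* **163** (2017).

[18] Hoffman, A.J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* **49** (1952).

[19] Izmailov, A.F., Solodov, M.V. Newton-type methods for optimization problems without constraint qualifications. *SIAM Journal on Optimization* **15** (2004).

[20] Lee, C.-p., Wright, S.J. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026).

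[21] Leykin, A., Verschelde, J., Zhao, A. Newton's method with deflation for isolated singularities of polynomial systems. *Theoretical Computer Science* **359** (2006).

[22] Li, H., Yamakawa, Y., Fukuda, E.H., Yamashita, N. A strong second-order sequential optimality condition for nonlinear programming problems. arXiv:2503.01430 (2025).

[23] Mascarenhas, W.F. A simple canonical form for nonlinear programming problems and its use. *Journal of Optimization Theory and Applications* **181** (2019).

[24] Murty, K.G., Kabadi, S.N. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming* **39** (1987).

[25] Pataki, G. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research* **23** (1998).

[26] Pham Dinh, T., Le Thi, H.A. Convex analysis approach to d.c. programming: theory, algorithms and applications. *Acta Mathematica Vietnamica* **22** (1997).

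[27] Rebjock, Q., Boumal, N. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096 (2023).

[28] Wedin, P.-Å. Perturbation theory for pseudo-inverses. *BIT* **13** (1973).

[29] Wu, Y., Wang, Y., Hu, Y. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026).

[30] Zeng, Z. A Newton's iteration converges quadratically to nonisolated solutions too. *Mathematics of Computation* **92** (2023).
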